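\documentclass{article}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\len}{\mathrm{len}}

\title{A 2-Approximation for Non-preemptive Collaborative Package Delivery with Heterogeneous Drones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the min-sum collaborative delivery problem, unit-capacity drones with individual depots and speeds must carry packages between given points of a metric space, and their total travel time is to be minimized. Erlebach, Luo and Zhang gave a $12$-approximation algorithm for the non-preemptive problem, in which each package is carried in one trip by one drone. We lower the ratio to $2$, for any number of depots and speeds. Our algorithm is deterministic and combinatorial. It assigns prices to the packages in a pass from the slowest speed to the fastest, and then builds a tree in a pass in the opposite direction. The tree costs no more than an optimal schedule, so the only loss comes from doubling it. We also obtain ratio $4$ for the preemptive problem, and ratio $3$ for the variant of the preemptive problem in which all drones must return to their depots.
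\end{abstract}

\section{Introduction}
\label{sec:intro}

A delivery fleet often contains vehicles of several types, stationed at different places. Planning for such a fleet involves a trade-off. A fast drone may be far from a set of requests, and whether it should be sent there depends on how well the slower drones nearby could serve them. The Min-Sum Collaborative Delivery (Min-Sum CD) problem captures this trade-off. There are $k$ drones and $m$ packages in a metric space. Each drone has a depot and a speed, holds one package at a time, and may stop after its last delivery. The objective is the sum of the finishing times of the drones. A \emph{preemptive} schedule may put a package down on the way and hand it to another drone, whereas a \emph{non-preemptive} schedule may not.

The main theorem of Erlebach, Luo and Zhang~\cite{ELZ} is a constant-factor approximation for non-preemptive Min-Sum CD. Their ratio is $12$ in general, $11.8$ for two speeds, and $4$ for a common depot. For the preemptive problem their results give $36$. They first connect the packages to the depots by a spanning forest that ignores the speeds, then merge its trees by a primal-dual method, and finally double the merged trees. These steps lose factors of $3$, $2$ and $2$. We know of no better published ratio for the general non-preemptive problem.

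In this paper, we remove the first two losses entirely. Our results are the following.
(1)~We give a deterministic $2$-approximation algorithm for non-preemptive Min-Sum CD with arbitrary depots and speeds (Theorem~\ref{thm:main}). It takes $O(km+hm^3)$ time, where $h$ is the number of distinct speeds, and it improves all three non-preemptive ratios of~\cite{ELZ}. The guarantee holds even if our drones must fly home while those of the optimal schedule need not. For that stronger comparison, the factor $2$ is best possible.
(2)~Together with a bound of B\"artschi et al.~\cite{Baertschi} on the benefit of preemption, this yields a $4$-approximation for preemptive Min-Sum CD (Corollary~\ref{cor:preemptive}).
(3)~The non-preemptive ratio $2$ extends to drone types with different travel-time metrics, provided that the metrics are pointwise ordered (Theorem~\ref{thm:metrics}). For drones that differ only in depot and speed and must return to their depots, we obtain ratio $3$ for the preemptive problem (Theorem~\ref{thm:return}).

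Section~\ref{sec:related} reviews earlier work and identifies the ideas we take from it. Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:preemption} relates the two kinds of schedules. The main theorem is proved in Section~\ref{sec:main} and the extensions in Section~\ref{sec:extensions}. Section~\ref{sec:conclusion} lists open questions.

\subsection{Related Work}
\label{sec:related}

\paragraph{Collaborative Delivery.}
B\"artschi et al.~\cite{Baertschi} minimize the total energy used by agents with different consumption rates. If the rate of an agent is the inverse of its speed, this is our objective with waiting time left uncounted. They show that forbidding preemption at most doubles the optimum for unit-capacity agents. Their approximation ratio for such agents is four times the ratio between the largest and the smallest rate. The ratios in~\cite{ELZ} do not depend on the speeds.

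\paragraph{Identical Vehicles.}
With a single vehicle that returns to its depot, the non-preemptive problem is the stacker crane problem. Frederickson, Hecht and Kim~\cite{FHK} approximate it within $9/5$. One of their algorithms links the cycles of a minimum-cost assignment by a doubled tree, and we use this idea in Section~\ref{sec:return}. For identical vehicles that only visit points and return to their own depots, with the number of depots part of the input, the ratio $2$ was improved only recently, to $1+1/\sqrt2$, by Zhao, Liu and Xiao~\cite{ZLX}.

\paragraph{Heterogeneous TSP.}
Rathinam, Ravi, Bae and Sundar~\cite{Rathinam} give a $2$-approximation for visiting points by closed tours when the metrics of the vehicles are pointwise ordered. Closing a route can double its length, so as a black box their theorem gives ratio $4$ for the special case of our problem in which every source equals its destination. Two ideas from their algorithm, which is also the basis of~\cite{ELZ}, reappear here: the dual values for slower vehicles limit those for faster vehicles, and the solution is assembled starting with the fastest. The makespan objective with different speeds is studied in~\cite{GMNR,Li}.

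\paragraph{Trees versus Paths.}
Chaudhuri, Godfrey, Rao and Talwar~\cite{CGRT} showed how to find a tree whose prize-collecting cost is at most that of the best path. Post and Swamy~\cite{PS} extended this to collections of rooted paths by linear programming. Dezfuli, Friggstad, Post and Swamy~\cite{DFPS} gave a combinatorial algorithm for directed graphs, modeled on the arborescence algorithm of Edmonds~\cite{Edmonds}. These results concern a single cost function.

The three simplification steps in Section~\ref{sec:prices} are those of~\cite{DFPS}. We prove a stronger property of them: they yield one price per vertex, and the same prices pay for a solution whichever set of vertices is later declared to be served already. This property lets us combine any number of speeds without loss.

\section{Preliminaries}
\label{sec:prelim}

Let $(X,d)$ be a metric space. Drone $j\in[k]$ starts at its depot $r_j\in X$ at time $0$ and has speed $p_j>0$, so moving from $a$ to $b$ takes it time $d(a,b)/p_j$. We list the distinct speeds as $q_1>\dots>q_h$ and call $K_l=\{j: p_j=q_l\}$ the set of drones of \emph{level} $l$. The set of packages is $V$, with $|V|=m$. Package $v$ has source $s_v$ and destination $t_v$. The speeds and the distances between the input points are given as rational numbers. For a vector $x$ and a set $A$ of indices, we write $x(A)=\sum_{a\in A}x_a$.

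A \emph{schedule} gives each drone a timed sequence of \emph{legs}. In a leg, the drone picks up one package, carries it to some point, and drops it there. Each leg is preceded by an \emph{empty move} from the depot or from the end of the previous leg. The legs of package $v$, in order of time, must form a walk from $s_v$ to $t_v$. As in~\cite{ELZ}, every package needs at least one leg, even if $s_v=t_v$. The length of a leg or an empty move is the distance between its endpoints, and it may be zero.

\begin{definition}[Min-Sum CD~\cite{ELZ}]
The cost $\cost(\Pi)$ of a schedule $\Pi$ is the sum, over the drones it uses, of the time of their last drop-off. \emph{Preemptive Min-Sum CD} asks for a schedule of minimum cost. \emph{Non-preemptive Min-Sum CD} asks for one of minimum cost among those with exactly one leg per package.
\end{definition}

We write $\OPT$ for the optimal non-preemptive cost. A schedule is \emph{returning} if each drone ends with an empty move to its own depot. The cost of a returning schedule is the sum of the times at which the drones complete these moves. Running times count arithmetic operations and comparisons.

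\section{From Preemptive to Non-preemptive}
\label{sec:preemption}

Preemption saves at most a factor of $2$. This is due to B\"artschi et al.~\cite{Baertschi}. We include a short proof for the present model, since we need its notation again in Section~\ref{sec:return}.

Given a schedule $\Pi$, discard the unused drones and join each remaining drone to every package that it carries. We call the connected components of this bipartite graph \emph{groups}. For a group $G$, let $V_G$ be its set of packages and $p_G$ the highest speed of its drones. Let $H_G$ be the directed multigraph whose arcs are the legs and empty moves of these drones, and let $\len(H_G)$ be its total length.

\begin{observation}
\label{obs:groups}
Each $H_G$ is weakly connected, and $\sum_G \len(H_G)/p_G\le\cost(\Pi)$.
\end{observation}

\begin{proof}
The moves of a drone form a walk, and so do the legs of a package. The two walks share an arc if the drone carries the package, which gives connectivity. The finishing time of a drone of $G$ is at least the length of its walk divided by $p_G$. Summing over the drones gives the inequality.
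\end{proof}

\begin{lemma}[B\"artschi et al.~\cite{Baertschi}]
\label{lem:gap}
Every preemptive schedule $\Pi$ satisfies $\OPT\le2\cdot\cost(\Pi)$.
\end{lemma}

\begin{proof}
Fix a group $G$. In $H_G$, reverse every leg, add a reversed copy of every empty move, and add a \emph{delivery arc} $(s_v,t_v)$ for every $v\in V_G$. The delivery arc of $v$ forms a closed walk with the reversed legs of $v$, and its length is at most their total length. The resulting multigraph is therefore Eulerian and has length at most $2\,\len(H_G)$. A fastest drone of $G$ follows an Euler tour from its depot and carries each package along its delivery arc. Doing this for all groups and applying Observation~\ref{obs:groups} proves the lemma.
\end{proof}

\section{Non-preemptive Min-Sum CD}
\label{sec:main}

We first reduce the problem to finding a tree that is no more expensive than any cover of the packages by paths (Section~\ref{sec:reduction}). We then develop a pricing procedure for one level (Section~\ref{sec:prices}) and apply it to all levels in turn (Section~\ref{sec:levels}).

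\subsection{Reduction to Leveled Trees}
\label{sec:reduction}

Let $r\notin V$ be an artificial root. From now on, an \emph{arc} on the vertex set $V$ is any pair $(u,v)$ with $u\in V\cup\{r\}$, $v\in V$ and $u\ne v$. We call $u$ its tail and $v$ its head. A \emph{rooted walk} $W$ starts at $r$ and follows zero or more arcs. The set of vertices other than $r$ that it visits is $V(W)$. Its cost $c(W)$ under arc costs $c$ counts arcs with multiplicity. A \emph{rooted path} is a rooted walk without repeated vertices.

\begin{definition}[Leveled Trees and Path Covers]
\label{def:leveled}
A \emph{leveled instance} consists of $V$ and nonnegative arc costs $c_1,\dots,c_h$ such that
\begin{equation}
\label{eq:monotone}
c_1(u,v)\le c_2(u,v)\le\dots\le c_h(u,v)\qquad\text{for all distinct }u,v\in V.
\end{equation}
No order is required on the arcs leaving $r$.
\begin{itemize}
\item A \emph{leveled tree} is an arborescence $T$ on $V\cup\{r\}$, directed away from $r$, together with a map $\lambda:V\to[h]$ such that $\lambda(u)=\lambda(v)$ for all $(u,v)\in T$ with $u\neq r$. Its cost is $\sum_{(u,v)\in T}c_{\lambda(v)}(u,v)$.
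\item A \emph{path cover} is a family of rooted paths $W_i$ with levels $l_i\in[h]$ such that the sets $V(W_i)$ partition $V$. Its cost is $\sum_i c_{l_i}(W_i)$.
\end{itemize}
\end{definition}

For an instance of Min-Sum CD, we let the cost of an arc be the time needed to fetch and deliver the package at its head. For distinct $u,v\in V$, put
\begin{equation}
\label{eq:costs}
\begin{aligned}
c_l(u,v)&=\frac{d(t_u,s_v)+d(s_v,t_v)}{q_l},\\
c_l(r,v)&=\frac{\min_{j\in K_l}d(r_j,s_v)+d(s_v,t_v)}{q_l}.
\end{aligned}
\end{equation}
These costs satisfy~\eqref{eq:monotone}.

\begin{lemma}[Reducing Min-Sum CD to Leveled Trees]
\label{lem:reduction}
Under the costs~\eqref{eq:costs}:
\begin{enumerate}
\item There is a path cover of cost at most $\OPT$.
\item A leveled tree of cost $x$ can be turned, in $O(km)$ time, into a returning non-preemptive schedule of cost at most $2x$.
\end{enumerate}
\end{lemma}

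\begin{proof}
Suppose that a drone of level $l$ delivers $v_1,\dots,v_n$, in this order, in an optimal schedule. The $c_l$-cost of the path $r,v_1,\dots,v_n$ is at most the finishing time of that drone. These paths form the required cover.

Now let $(T,\lambda)$ be a leveled tree. For each child $v$ of $r$, assign the subtree of $v$ to a drone $j\in K_{\lambda(v)}$ whose depot is nearest to $s_v$, and put $a_v=r_j$. For a vertex $v$ with parent $u\ne r$, put $a_v=t_u$. A drone located at $a_v$ serves the subtree of $v$ recursively. It flies to $s_v$, carries $v$ to $t_v$, serves the subtrees of the children of $v$ one after another, and flies from $t_v$ back to $a_v$. Apart from the recursive calls, this takes time
\[
\frac{d(a_v,s_v)+d(s_v,t_v)+d(t_v,a_v)}{q_{\lambda(v)}}
\le 2\cdot\frac{d(a_v,s_v)+d(s_v,t_v)}{q_{\lambda(v)}},
\]
and the right-hand side is twice the cost of the tree arc entering $v$. A drone that is assigned several subtrees serves them consecutively, as it is back at its depot after each. No drone waits or holds two packages. Merging consecutive empty moves does not increase the time, so the cost is at most $2x$.
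\end{proof}

\subsection{Prices for a Single Speed}
\label{sec:prices}

A \emph{penalty instance} $(V,c,\pi)$ consists of a vertex set $V$, a finite cost $c(u,v)\ge0$ for every arc, and a finite penalty $\pi_v\ge0$ for every $v\in V$. The costs need not be symmetric or satisfy the triangle inequality. In our application, $c$ describes one level and $\pi_v$ is the charge for leaving $v$ to the slower levels. We will have to price a level before we know which set $S$ of packages the faster levels take. The following definitions therefore consider all sets $S$.

\begin{definition}[Extension]
For $S\subseteq V$, an \emph{extension of $S$} is a pair $(N,B)$, where $N\subseteq V\setminus S$ and $B$ consists of exactly one arc entering each vertex of $N$. We require that $N$ has a \emph{valid order}: a linear order such that the tail of every arc of $B$ either lies in $S\cup\{r\}$ or is a vertex of $N$ that precedes the head.
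\end{definition}

\begin{definition}[Good Prices]
\label{def:good}
A vector $\alpha$ with $0\le\alpha_v\le\pi_v$ for all $v\in V$ is \emph{good} for $(V,c,\pi)$ if it has the following properties.
\begin{itemize}
\item[(P1)] Every rooted walk $W$ satisfies $\alpha(V(W))\le c(W)$.
\item[(P2)] Every $S\subseteq V$ has an extension $(N,B)$ such that $c(B)\le\alpha(N)$ and $\alpha_v=\pi_v$ for all $v\in V\setminus(S\cup N)$.
\end{itemize}
\end{definition}

Property (P1) will give the lower bound. Property (P2) says that the newly connected vertices pay for the extension, and that each vertex left out can pay its penalty.

We construct good prices with the three simplification steps of Dezfuli et al.~\cite{DFPS}. For each step, we show how good prices for the simplified instance give good prices for the original one.

\begin{lemma}[Subtraction]
\label{lem:subtract}
For $v\in V$, let $\theta_v=\min\{\pi_v,\min_u c(u,v)\}$. Put $c'(u,v)=c(u,v)-\theta_v$ and $\pi'_v=\pi_v-\theta_v$. If $\alpha'$ is good for $(V,c',\pi')$, then $\alpha=\alpha'+\theta$ is good for $(V,c,\pi)$.
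\end{lemma}

\begin{proof}
The vectors $\theta$, $c'$ and $\pi'$ are nonnegative, and $0\le\alpha\le\pi$. A rooted walk $W$ enters every vertex of $V(W)$ at least once. Hence
\[
c(W)\ge c'(W)+\theta(V(W))\ge\alpha(V(W)),
\]
which is (P1). Given $S$, take the extension $(N,B)$ that (P2) provides for $\alpha'$. It has exactly one arc entering each vertex of $N$, so $c(B)=c'(B)+\theta(N)\le\alpha(N)$. Finally, $\alpha'_v=\pi'_v$ implies $\alpha_v=\pi_v$.
\end{proof}

\begin{lemma}[Bypassing a Vertex]
\label{lem:bypass}
Suppose that $\pi_z=0$. Let $V'=V\setminus\{z\}$, let $\pi'$ be the restriction of $\pi$ to $V'$, and give each arc on $V'$ the cost
\[
c'(u,v)=\min\{c(u,v),\ c(u,z)+c(z,v)\}.
\]
If $\alpha'$ is good for $(V',c',\pi')$, then the vector $\alpha$ that extends $\alpha'$ by $\alpha_z=0$ is good for $(V,c,\pi)$.
\end{lemma}

\begin{proof}
Let $W$ be a rooted walk. If it ends at $z$, delete its last arc. Replace every subwalk $u,z,v$ by the arc $(u,v)$ if $u\ne v$, and by the single vertex $u$ if $u=v$. The result is a rooted walk $W'$ with $V(W')=V(W)\setminus\{z\}$ and $c'(W')\le c(W)$. Thus $\alpha(V(W))=\alpha'(V(W'))\le c(W)$, and (P1) holds.

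Given $S$, let $(N',B')$ be the extension of $S\setminus\{z\}$ that (P2) provides for $\alpha'$, with a valid order. Call $(u,v)\in B'$ a \emph{shortcut} if $c'(u,v)<c(u,v)$. Every shortcut satisfies $c'(u,v)=c(u,z)+c(z,v)$. Obtain $B$ from $B'$ by replacing each shortcut $(u,v)$ by $(z,v)$. There are two cases.
\begin{enumerate}
\item There is no shortcut, or $z\in S$. Put $N=N'$. The order of $N'$ remains valid.
\item There is a shortcut and $z\notin S$. Let $(u^*,v^*)$ be the shortcut whose head comes first. Add $(u^*,z)$ to $B$, put $N=N'\cup\{z\}$, and insert $z$ immediately before $v^*$. Then $z$ precedes the heads of all shortcuts, and $u^*$ lies in $S\cup\{r\}$ or precedes $z$. The order is therefore valid.
\end{enumerate}
In both cases, each shortcut $(u,v)$ has been replaced by one or both of the arcs $(u,z)$ and $(z,v)$. Hence $c(B)\le c'(B')\le\alpha'(N')=\alpha(N)$. A vertex $v\ne z$ outside $S\cup N$ has $\alpha_v=\pi_v$ by the choice of $(N',B')$, and $\alpha_z=\pi_z=0$.
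\end{proof}

\begin{lemma}[Contracting a Cycle]
\label{lem:contract}
Let $Z\subseteq V$ be the vertex set of a directed cycle whose arcs have cost $0$. Form $(V',c',\pi')$ by replacing $Z$ with a new vertex $z$, where
\[
\pi'_z=\pi(Z),\qquad c'(u,z)=\min_{x\in Z}c(u,x),\qquad c'(z,v)=\min_{x\in Z}c(x,v),
\]
and all other costs and penalties are unchanged. Let $\alpha'$ be good for $(V',c',\pi')$. Put $\alpha_v=\alpha'_v$ for $v\in V\setminus Z$, and choose $\alpha_x\in[0,\pi_x]$ for $x\in Z$ such that $\alpha(Z)=\alpha'_z$. Then $\alpha$ is good for $(V,c,\pi)$.
\end{lemma}

\begin{proof}
Such a choice exists because $0\le\alpha'_z\le\pi(Z)$. Let $W$ be a rooted walk. Replace each maximal run of vertices of $Z$ in $W$ by $z$. The resulting walk $W'$ satisfies $\alpha(V(W))\le\alpha'(V(W'))\le c'(W')\le c(W)$, which is (P1).

Given $S$, let $S'=S$ if $S\cap Z=\emptyset$, and let $S'=(S\setminus Z)\cup\{z\}$ otherwise. Let $(N',B')$ be the extension of $S'$ that (P2) provides for $\alpha'$, with a valid order. Obtain $B$ from $B'$ by replacing each arc incident with $z$ by an original arc that attains the minimum defining its cost. There are three cases.
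\begin{enumerate}
\item $z\notin S'\cup N'$. No arc of $B'$ is incident with $z$, and we put $N=N'$. Here $\alpha'_z=\pi(Z)$, which forces $\alpha_x=\pi_x$ for every $x\in Z$.
\item $z\in N'$. Then $S\cap Z=\emptyset$, and exactly one arc of $B$ enters $Z$, say at $x_0$. Add to $B$ all arcs of the cycle except the one entering $x_0$, and put $N=(N'\setminus\{z\})\cup Z$. A valid order is obtained by replacing $z$ with the vertices of $Z$, listed along the cycle from $x_0$.
\item $z\in S'$. Add to $B$ the arcs of the cycle whose heads lie in $Z\setminus S$, and put $N=N'\cup(Z\setminus S)$. Go around the cycle from a vertex of $Z\cap S$ and list the vertices of $Z\setminus S$ as they appear. This list, followed by the order of $N'$, is a valid order.
\end{enumerate}
All added arcs have cost $0$, so in every case $c(B)=c'(B')\le\alpha'(N')\le\alpha(N)$. In the last two cases, $Z\subseteq S\cup N$. Finally, a vertex $v\in V$ outside $S\cup N\cup Z$ lies outside $S'\cup N'$ and thus has $\alpha_v=\pi_v$.
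\end{proof}

Algorithm~\ref{alg:prices} combines the three steps.

\begin{algorithm}[ht]
\caption{\textsc{Prices}$(V,c,\pi)$}
\label{alg:prices}
\begin{algorithmic}[1]
\State Compute $\theta$, $c'$ and $\pi'$ as in Lemma~\ref{lem:subtract}.
\If{$\pi'_z=0$ for some $z\in V$}
  \State Bypass $z$ in $(V,c',\pi')$ and recurse. Obtain $\alpha'$ by Lemma~\ref{lem:bypass}.
\Else
  \State Let $A$ consist of one entering arc of $c'$-cost $0$ for each $v\in V$.
  \If{$A$ contains a directed cycle}
    \State Contract it in $(V,c',\pi')$ and recurse. Obtain $\alpha'$ by Lemma~\ref{lem:contract}.
  \Else
    \State Set $\alpha'=0$.
  \EndIf
\EndIf
\State \Return $\alpha'+\theta$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Existence of Good Prices]
\label{lem:prices}
For a penalty instance with $n$ vertices, Algorithm~\ref{alg:prices} computes good prices in $O(n^3)$ time. For any $S\subseteq V$ given afterwards, an extension as in (P2) can be found in $O(n^3)$ time.
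\end{lemma}

\begin{proof}
We use induction on $n$. By Lemma~\ref{lem:subtract}, it suffices to show that $\alpha'$ is good for $(V,c',\pi')$. Every vertex with $\pi'_v>0$ has an entering arc of $c'$-cost $0$, so the set $A$ exists when it is needed. A directed cycle avoids $r$ and has at least two vertices. Both recursive calls are therefore on fewer vertices, and in these cases the claim follows from Lemmas~\ref{lem:bypass} and~\ref{lem:contract}.

In the remaining case, which includes $n=0$, the set $A$ is a spanning arborescence rooted at $r$, and its $c'$-cost is $0$. The zero vector satisfies (P1). For (P2), take $N=V\setminus S$, ordered by depth in $A$, together with the arcs of $A$ whose heads lie in $N$.

There are at most $n+1$ calls, and each takes $O(n^2)$ time outside the recursion. Given $S$, we follow the same sequence of simplifications. We pass $S$ down and the extension back up as in the proofs of the three lemmas, again in $O(n^2)$ time per call.
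\end{proof}

\subsection{Leveled Trees with $h$ Speeds}
\label{sec:levels}

Algorithm~\ref{alg:tree} makes two passes over the levels. The first runs from slow to fast and uses the prices of each level as the penalties of the next faster one. The second runs from fast to slow and lets each level extend the set of vertices that are already connected.

\begin{algorithm}[ht]
\caption{\textsc{LeveledTree}$(V,c_1,\dots,c_h)$}
\label{alg:tree}
\begin{algorithmic}[1]
\State Set $\alpha^{h+1}_v=c_h(r,v)+1$ for all $v\in V$.
\For{$l=h$ down to $1$}
  \State Set $\alpha^l=\textsc{Prices}(V,c_l,\alpha^{l+1})$.
\EndFor
\State Set $S_0=\emptyset$.
\For{$l=1$ to $h$}
  \State Find an extension $(N_l,B_l)$ of $S_{l-1}$ as in (P2) for $\alpha^l$ and $(V,c_l,\alpha^{l+1})$.
  \State Set $S_l=S_{l-1}\cup N_l$.
\EndFor
\State Set $T=B_1\cup\dots\cup B_h$.
\State For $v\in V$, set $\lambda(v)=l$ if the $r$--$v$ path in $T$ starts with an arc of $B_l$.
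\State \Return $(T,\lambda)$.
\end{algorithmic}
\end{algorithm}

Prices never exceed penalties, so
\begin{equation}
\label{eq:chain}
0\le\alpha^1_v\le\alpha^2_v\le\dots\le\alpha^{h+1}_v\qquad\text{for all }v\in V.
\end{equation}
A vertex outside $S_l$ was left out by each of the first $l$ extensions. By (P2), for $0\le l\le h$,
\begin{equation}
\label{eq:equal}
\alpha^1_v=\alpha^{l+1}_v\qquad\text{for all }v\in V\setminus S_l.
\end{equation}

\paragraph{Feasibility.}
We first check that the second pass connects every vertex.

\begin{lemma}
\label{lem:feasible}
The sets $N_1,\dots,N_h$ partition $V$, and $(T,\lambda)$ is a leveled tree of cost at most $\sum_{l=1}^h c_l(B_l)$.
\end{lemma}

\begin{proof}
Applying (P1) to the one-arc walk $r,v$ gives $\alpha^h_v\le c_h(r,v)<\alpha^{h+1}_v$. By (P2) at level $h$, no vertex lies outside $S_h$. The sets $N_l$ are disjoint by construction, so they partition $V$, and every vertex of $V$ has exactly one entering arc in $T$.

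List $r$ first, followed by valid orders of $N_1,\dots,N_h$. Every arc of $T$ points forward in this list, so $T$ is a spanning arborescence rooted at $r$. By definition, $\lambda$ is constant on the subtree of each child of $r$.

Consider an arc $(u,v)\in B_l$. If $u=r$, then $\lambda(v)=l$. Otherwise, all ancestors of $v$ other than $r$ lie in $S_l$, so $\lambda(v)\le l$ and~\eqref{eq:monotone} applies. In both cases, $c_{\lambda(v)}(u,v)\le c_l(u,v)$. Summing over the arcs gives the cost bound.
\end{proof}

\paragraph{Approximation Guarantee.}
The total price at the fastest level lies between the cost of the tree and the cost of any path cover.

\begin{lemma}
\label{lem:sandwich}
For every path cover with paths $W_i$ and levels $l_i$,
\[
\sum_{l=1}^h c_l(B_l)\ \le\ \alpha^1(V)\ \le\ \sum_i c_{l_i}(W_i).
\]
\end{lemma}

\begin{proof}
A vertex $v\in N_l$ lies outside $S_{l-1}$, so $\alpha^l_v=\alpha^1_v$ by~\eqref{eq:equal}. Using (P2) and Lemma~\ref{lem:feasible}, we get
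\[
\sum_{l=1}^h c_l(B_l)\le\sum_{l=1}^h\alpha^l(N_l)=\sum_{l=1}^h\alpha^1(N_l)=\alpha^1(V).
\]
On the other hand, \eqref{eq:chain} and (P1) give
\[
\alpha^1(V)=\sum_i\alpha^1(V(W_i))\le\sum_i\alpha^{l_i}(V(W_i))\le\sum_i c_{l_i}(W_i).\qedhere
\]
\end{proof}

\paragraph{Running Time Analysis.}
By Lemma~\ref{lem:prices}, the two passes take $O(hm^3)$ time. To keep the numbers small, we split the price in Lemma~\ref{lem:contract} greedily: each vertex of $Z$ in turn receives the smaller of its penalty and the amount that remains. The algorithm then only adds, subtracts and compares. Hence every cost, penalty and price is an integer multiple of $1/D$, where $D$ is the least common denominator of the input costs. No simplification increases the largest arc cost or the sum of the penalties. By~\eqref{eq:chain}, all these values are thus at most the larger of $\alpha^{h+1}(V)$ and the largest input cost. They therefore have polynomial encoding length.

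Together with Lemmas~\ref{lem:feasible} and~\ref{lem:sandwich}, this proves the following.

\begin{theorem}[Leveled Trees versus Path Covers]
\label{thm:tree}
For every leveled instance with $m$ vertices and $h$ levels, Algorithm~\ref{alg:tree} computes in $O(hm^3)$ time a leveled tree whose cost is at most that of every path cover.
\end{theorem}

We can now prove our main result.

\begin{theorem}[Min-Sum CD]
\label{thm:main}
Non-preemptive Min-Sum CD has a deterministic $2$-approximation algorithm with running time $O(km+hm^3)$. The cost of its schedule is at most $2\cdot\OPT$ even if the return of every drone to its depot is included.
\end{theorem}

\begin{proof}
Compute the costs~\eqref{eq:costs} in $O(km+hm^2)$ time. By Theorem~\ref{thm:tree} and the first part of Lemma~\ref{lem:reduction}, Algorithm~\ref{alg:tree} finds a leveled tree of cost at most $\OPT$. The second part of Lemma~\ref{lem:reduction} turns it into a returning non-preemptive schedule of cost at most $2\cdot\OPT$. Omitting the final empty moves does not increase the cost.
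\end{proof}

Every non-preemptive schedule is feasible for the preemptive problem, so Lemma~\ref{lem:gap} has the following consequence.

\begin{corollary}
\label{cor:preemptive}
The algorithm of Theorem~\ref{thm:main} is a $4$-approximation algorithm for preemptive Min-Sum CD.
\end{corollary}

The factor $2$ is tight in two senses, neither of which is a hardness result.

\begin{observation}
\label{obs:tight}
For every $\rho<2$, there is an instance in which every returning schedule costs more than $\rho\cdot\OPT$. There is also an instance in which $\OPT$ exceeds $\rho$ times the minimum cost of a path cover.
\end{observation}

\begin{proof}
Both instances have one drone, of speed $1$. In the first, a single package must be taken from the depot to a point at distance $1$. Then $\OPT=1$, and a returning schedule costs at least $2$. In the second, the depot is the center of a star with $m$ edges of length $1$, and each leaf is both source and destination of one package. Then $\OPT=2m-1$, while the $m$ one-arc paths form a cover of cost $m$. It suffices to take $m$ large.
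\end{proof}

\section{Extensions}
\label{sec:extensions}

Theorem~\ref{thm:tree} needs only nonnegative costs that satisfy~\eqref{eq:monotone}. We apply it to two further choices of costs.

\subsection{Ordered Travel-Time Metrics}

Suppose that the travel times of the drones of level $l$ are given by a metric $d_l$ on $X$, which need not be a multiple of a common metric. This is the cost model of~\cite{Rathinam} when the metrics are ordered.

\begin{theorem}[Min-Sum CD with Ordered Metrics]
\label{thm:metrics}
If $d_1(a,b)\le\dots\le d_h(a,b)$ for all $a,b\in X$, then Theorem~\ref{thm:main} holds for the travel times $d_1,\dots,d_h$.
\end{theorem}

\begin{proof}
Replace $d/q_l$ by $d_l$ in~\eqref{eq:costs}. The hypothesis gives~\eqref{eq:monotone}. The proof of Lemma~\ref{lem:reduction} uses only symmetry and the triangle inequality within one level, so it remains valid. The proof of Theorem~\ref{thm:main} then applies unchanged.
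\end{proof}

\subsection{Preemption with Returning Drones}
\label{sec:return}

We go back to one metric and arbitrary speeds. If all drones have to return, we can compare with the preemptive optimum directly and avoid Lemma~\ref{lem:gap}. As in~\cite{FHK}, we cover the packages by cycles and connect the cycles by doubled trees. To deal with the speeds, we spread the length of the cycles over the packages.

Compute a permutation $\sigma$ of $V$, with fixed points allowed, that minimizes $\sum_v d(t_v,s_{\sigma(v)})$. By linear programming duality for the assignment problem, we can also compute in polynomial time numbers $x_v,y_v$ such that
\begin{equation}
\label{eq:dual}
x_u+y_v\le d(t_u,s_v)\quad\text{for all }u,v\in V,\quad\text{with equality if }v=\sigma(u).
\end{equation}
Define the weight of package $v$ as $b_v=d(s_v,t_v)+x_v+y_v$. Each cycle $C$ of $\sigma$ defines a closed \emph{delivery tour} $s_v,t_v,s_{\sigma(v)},t_{\sigma(v)},\dots,s_v$, which may be started at any $v\in C$.

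\begin{lemma}
\label{lem:weights}
The weights $b_v$ are nonnegative, and the delivery tour of a cycle $C$ of $\sigma$ has length $b(C)$. Every group $G$ of a returning preemptive schedule satisfies $b(V_G)\le\len(H_G)$.
\end{lemma}

\begin{proof}
Let $u=\sigma^{-1}(v)$ and $w=\sigma(v)$. By~\eqref{eq:dual} and the triangle inequality,
\[
b_v=d(t_u,s_v)+d(s_v,t_v)+d(t_v,s_w)-(x_u+y_w)\ge d(t_u,s_w)-(x_u+y_w)\ge0.
\]
Summing the equalities in~\eqref{eq:dual} around $C$ gives the second claim.

For the last claim, note that $H_G$ is a union of closed walks, so each of its vertices has equal in-degree and out-degree. For each $v\in V_G$, replace the legs of $v$ by a single marked arc $(s_v,t_v)$. This preserves the degree balance and does not increase the length. Decompose the result into closed walks, and let $\tau(v)$ be the package whose marked arc is the next one after that of $v$ on its walk. Then $\tau$ is a permutation of $V_G$, and the triangle inequality and~\eqref{eq:dual} give
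\[
\len(H_G)\ge\sum_{v\in V_G}\bigl(d(s_v,t_v)+d(t_v,s_{\tau(v)})\bigr)\ge b(V_G).\qedhere
\]
\end{proof}

\begin{theorem}[Preemptive Min-Sum CD with Returning Drones]
\label{thm:return}
In polynomial time, one can compute a returning non-preemptive schedule whose cost is at most $3\cdot\cost(\Pi)$ for every returning preemptive schedule $\Pi$.
\end{theorem}

\begin{proof}
We run Algorithm~\ref{alg:tree} with the costs
\[
c_l(u,v)=\frac{2d(s_u,s_v)+b_v}{q_l},\qquad
c_l(r,v)=\frac{2\min_{j\in K_l}d(r_j,s_v)+b_v}{q_l}.
\]
Since $b\ge0$, they form a leveled instance.

For each group $G$ of $\Pi$, the multigraph $H_G$ is a connected union of closed walks. It therefore has an Euler tour that starts at the depot of a fastest drone of $G$. Order $V_G$ by the first visits of this tour to the sources, breaking ties arbitrarily, and give the corresponding rooted path the level of that drone. By the triangle inequality and Lemma~\ref{lem:weights}, the path costs at most
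\[
\frac{2\,\len(H_G)+b(V_G)}{p_G}\le\frac{3\,\len(H_G)}{p_G}.
\]
These paths form a path cover. By Observation~\ref{obs:groups} and Theorem~\ref{thm:tree}, the computed tree $(T,\lambda)$ costs at most $3\cdot\cost(\Pi)$.

Assign the subtrees of $T$ to drones as in Lemma~\ref{lem:reduction}, and place each vertex $v$ at the point $s_v$. Each drone traverses its subtrees depth-first from its depot, using every arc once in each direction. The terms $2d(\cdot,\cdot)/q_l$ in the cost of the tree pay for these moves. For each cycle $C$ of $\sigma$, choose $v\in C$ with $\lambda(v)$ smallest. When the traversal first reaches the vertex $v$, its drone performs the delivery tour of $C$ from $s_v$ and then resumes the traversal. By Lemma~\ref{lem:weights}, this takes time
\[
\frac{b(C)}{q_{\lambda(v)}}\le\sum_{u\in C}\frac{b_u}{q_{\lambda(u)}},
\]
so the remaining terms in the cost of the tree pay for all delivery tours. The resulting schedule is returning and non-preemptive, and it costs no more than the tree.
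\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have reduced the approximation ratio for non-preemptive Min-Sum CD from $12$ to $2$. Tree doubling thus gives the same guarantee for an arbitrary fleet of unit-capacity drones as it does for a single vehicle. The algorithm also computes the lower bound $\alpha^1(V)\le\OPT$, which certifies the quality of its schedule on each instance.

We leave open whether a ratio below $2$ can be achieved. By Observation~\ref{obs:tight}, this would need a lower bound stronger than the cost of a path cover. It would also be interesting to obtain ratio $3$ for the preemptive problem without the return requirement. Finally, our running time is cubic in the number of packages, whereas the primal-dual stage of~\cite{ELZ} works on only $k$ trees. We have not evaluated the algorithm experimentally, and instances as large as those in~\cite{ELZ} would call for a faster implementation.

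\end{document}
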